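\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,float}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Err}{\mathrm{Err}}

\title{Online Multivalid Prediction Intervals\\ at the Optimal Rate $\log T/T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Jung, Noarov, Pai and Roth call a sequence of prediction intervals \emph{multivalid} if its empirical coverage is close to a target $1-\delta$ on every group in an intersecting collection $\cG$, even conditionally on the buckets that contain the two endpoints. Against an adversary, their algorithm and its successors guarantee error of order $1/\sqrt T$ after $T$ rounds.

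In the same model and for the same definition, we give an efficient algorithm with error $O(\log T/T)$ for every fixed finite $\cG$, and we prove a matching lower bound. If each example belongs to at most $d$ groups, then however large $\cG$ is, the optimal worst-case error is $T^{-2^{d-1}/(2^d-1)}$ up to a logarithmic factor. The speedup comes from the freedom to move both endpoints: for one-sided intervals, means and moments, the rate $1/\sqrt T$ cannot be improved.
\end{abstract}

\section{Introduction}

Suppose that a courier quotes a delivery window for every parcel, and promises that $90\%$ of parcels arrive inside their windows. Weather and traffic change unpredictably, so there is no fixed distribution to learn. An auditor checks the promise on the realized record. She looks separately at rural addresses, heavy parcels, weekend orders and other overlapping categories. Within each category she also looks separately at morning windows, afternoon windows and so on, so that the courier cannot offset windows that are much too short with windows that are much too long.

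How long must the record be before the courier can pass? Gupta et al.\ \cite{GJNPR} formalized this requirement as \emph{multivalidity}, an analogue for prediction intervals of multicalibration \cite{HKRR}. With a collection of groups $\cG$ and $n$ buckets for each endpoint, their algorithm guarantees, with probability $1-\lambda$, error
\begin{equation}\label{eq:old}
\alpha\le \rho+4\sqrt{\frac2T\ln\frac{2|\cG|n^2}{\lambda}},
\end{equation}
where $\rho$ measures the smoothness of the adversary's label distributions \cite[Theorem 5.2]{GJNPR}. They describe the $1/\sqrt T$ term as unavoidable for empirical coverage. The subsequent literature offers two kinds of guarantees.

\paragraph{Conditioning on the Prediction:} Algorithms whose coverage holds conditionally on their own output have been simplified and generalized \cite{MVP,LNPR,NRRX,RKR}. On a subsequence containing a constant fraction of the rounds, their bounds are still no better than $1/\sqrt T$.

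\paragraph{Fast Rates:} Adaptive conformal inference \cite{GC} has error $O(1/T)$, because it widens its sets after a miss and shrinks them after a hit. Its guarantee is only marginal, and does not survive conditioning on the prediction.

\medskip
We show that a learner can have both, at the price of a factor $\log T$.

\subsection{Our Results and Techniques}

The \emph{pattern} of an example is the set of groups that contain it. Let $A$ be the largest number of different patterns inside one group, and let $d$ be the largest size of a pattern. Thus $A\le 2^{|\cG|-1}$ and $d\le|\cG|$. Our main result (Theorem~\ref{thm:main}) replaces \eqref{eq:old} by
\[
\alpha\le\frac{10\,nA}{T}\,\ln\Big(2+\frac{\delta T}{10n^2\lambda}\Big).
\]
There is no additive $\rho$; it suffices that $\rho\le\min\{\delta,1-\delta\}/(4n)$. The theorem also gives two bounds that depend on $\cG$ only through $d$, one of which is never worse than \eqref{eq:old}. The table shows the resulting orders of $\alpha$ for fixed $\delta$ and $\lambda$, with $n$ also fixed in the last two rows.

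\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Groups & Upper bound (Theorem~\ref{thm:main}) & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
Every finite $\cG$, as $T\to\infty$ & $An\log T/T$ & $(A+n)\log T/T$\\
Worst $\cG$ with a fixed $d\ge2$ & $(\log T/T)^{2^{d-1}/(2^d-1)}$ & $(1/T)^{2^{d-1}/(2^d-1)}$\\
Worst $\cG$ with $N\ge 2$ groups & $\min\{2^N\log T/T,\sqrt{\log N/T}\}$ & $\min\{2^N/T,1/\sqrt T\}$\\
\bottomrule
\end{tabular}
\end{center}

The exponents in the second row are $2/3,\,4/7,\,8/15,\dots$, and they apply to infinite collections. The third row shows that a fast rate must in general depend exponentially on $|\cG|$.

\paragraph{Steering Inside a Cell}
As in \cite{FL,GJNPR}, the minimax theorem lets us design the learner as though she knew each round's label distribution. If she then predicts an interval with coverage exactly $1-\delta$, her cumulative error is a random walk, of size $\sqrt T$. She would rather bias the coverage slightly, against the error accumulated so far in the \emph{cell} (pair of buckets) that she is using. With one free endpoint she cannot, because the adversary can put the right quantile on a bucket boundary, and then every bucket can be biased in only one direction. With two free endpoints there is a continuum of correct intervals. We show that one of them always lies in a cell where coverage can be moved in both directions (Lemma~\ref{lem:steer}). The resulting restoring force keeps the cumulative error at $O(n\log T)$.

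\paragraph{Intersecting Groups}
A bias that helps one group may hurt another. For finite $\cG$ we correct each pattern separately. For bounded $d$ we correct only the frequently seen groups of an example, and do so gently enough that its rarely seen groups can absorb the bias.

\paragraph{Computation}
The algorithm uses two intervals per cell, and in each round it solves an explicit linear program with $O(n^2)$ variables and constraints. Unlike the program in \cite{GJNPR}, this one needs no separation oracle, and its size does not depend on the smoothness scale.

\paragraph{Means and Moments}
For the other two problems treated in \cite{GJNPR}, the rate $1/\sqrt T$ is optimal. There our surrogate loss gives a smaller improvement, to $O(\sqrt{\log(2d/\lambda)/T})$, with neither the number of buckets nor $T$ inside the logarithm (Section~\ref{sec:means}).

\paragraph{Limitations}
Our bounds are tight in $A$ for fixed $n$ and in $n$ for fixed $A$, but we do not determine the joint dependence. As in \cite{GJNPR}, we condition on the buckets of the endpoints and not on their exact values, and we prove nothing about interval length.

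\subsection{Additional Related Work}

The model, and the method of bounding a surrogate loss by a minimax argument in each round, come from \cite{GJNPR}, who build on Fudenberg and Levine \cite{FL}. Bastani et al.\ \cite{MVP} and Noarov et al.\ \cite{NRRX} obtain cumulative errors that scale with the square root of the length of each subsequence. Group-conditional versions of adaptive conformal inference are studied in \cite{RKR,AJT,BPTS}; these do not condition on the prediction. To our knowledge, no rate faster than $1/\sqrt T$ was known for multivalid intervals, even with a single group.

The closest earlier phenomenon is due to Gupta and Ramdas \cite{GR}. They prove that bucketed calibration of binary forecasts has optimal rate $1/\sqrt T$, and that $1/T$ becomes possible in a modified game where the forecaster names two nearby forecasts and is judged on the better one. Mannor and Perchet \cite{MP} study fast and slow rates in general approachability problems. Our speedup needs no change to the game. Collina et al.\ \cite{CLNR} prove an $\tilde\Omega(T^{2/3})$ lower bound on cumulative mean multicalibration error, summed over exact prediction values. That is a different error measure and does not conflict with our results.

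Several of our tools are classical. Treating each pattern separately is a standard reduction (see e.g.\ \cite{CLNR}). That a restoring drift gives exponential tails is the basis of drift analysis \cite{Hajek}, and the hyperbolic cosine potential is familiar from Spencer's balancing games \cite{Spencer}. Lemma~\ref{lem:geometry} is a finite-horizon variant of B\'ar\'any's idea that a balancer facing a fixed set of vectors needs room for the whole zonotope they generate \cite{Barany}. The cube root that we find for $d=2$ also arises in the carpool problem \cite{carpool}.

\section{Preliminaries}

\subsection{Notation}
Features lie in a set $\cX$ and labels in $[0,1]$. We fix a collection $\cG\subseteq2^{\cX}$ with at least one nonempty group. The pattern of $x$ is $\cG(x)=\{G\in\cG:x\in G\}$, and
\[
A=\sup_{G\in\cG}\big|\{\cG(x):x\in G\}\big|,\qquad d=\sup_{x\in\cX}|\cG(x)|.
\]
A bound involving $A$ or $d$ presumes that it is finite. The coverage target is $1-\delta$ with $\delta\in(0,1)$, and we put $\sigma=\min\{\delta,1-\delta\}$. We write $[n]=\{1,\dots,n\}$. Bucket $i$ is $[\frac{i-1}n,\frac in)$ for $i<n$, and bucket $n$ is $[\frac{n-1}n,1]$.

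\subsection{Online Prediction}
In round $t$ the adversary, knowing the transcript $\pi_{t-1}$ of the earlier rounds, chooses a distribution for $(x_t,y_t)$. The learner sees $x_t$, draws an interval $I_t=(\ell_t,u_t)$ with $0\le\ell_t\le u_t\le1$ using fresh randomness, and then sees $y_t$.

The interval $(\ell,u)$ \emph{covers} the set $[\ell,u)$ if $u<1$, and $[\ell,1]$ if $u=1$. It belongs to the \emph{cell} $c=(i,j)$ if $\ell$ is in bucket $i$ and $u$ is in bucket $j$. Its \emph{residual} is $v(I,y)=\ind[I\text{ covers }y]-(1-\delta)$. Since $v\in\{\delta,\delta-1\}$, we have $|v|\le1$ and
\begin{equation}\label{eq:square}
v^2=\delta(1-\delta)+(2\delta-1)v.
\end{equation}

\begin{definition}[Multivalidity \cite{GJNPR}]
Let
\[
V_t^{G,c}=\sum_{s\le t}\ind[x_s\in G,\ I_s\in c]\;v(I_s,y_s).
\]
The predictions are \emph{$(\alpha,n)$-multivalid} if $|V_T^{G,c}|\le\alpha T$ for every group $G$ and cell $c$.
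\end{definition}

We control the error at all times, $\Err_T=\max_{t\le T}\sup_{G,c}|V_t^{G,c}|$. The predictions are always $(\Err_T/T,n)$-multivalid.

Fix an integer $r\ge2$. In \cite{GJNPR} the conditional label distributions are assumed to be \emph{$(\rho,rn)$-smooth}: every closed interval of length $1/(rn)$ has probability at most $\rho$. We need such a condition only next to the bucket boundaries. Let
\[
e_i^-=\frac{i-1}n\quad(i\in[n]),\qquad e_i^+=\frac in-\frac1{rn}\quad(i<n),\qquad e_n^+=1.
\]
For $i<n$, split bucket $i$ into its \emph{body} $[e_i^-,e_i^+)$ and its \emph{rim} $[e_i^+,i/n)$. The body of bucket $n$ is the whole bucket.

\begin{definition}
A label distribution is \emph{admissible} if the rims have total probability at most $\sigma/4$. An adversary is admissible if the law of $y_t$ given $\pi_{t-1}$ and $x_t$ always is.
\end{definition}

A $(\rho,rn)$-smooth distribution with $\rho\le\sigma/(4n)$ is admissible. Corollary~\ref{cor:round} deals with all other adversaries.

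\subsection{Zero-sum Games and Martingales}
We use the minimax theorem in the form $\min_Q\max_P f(Q,P)=\max_P\min_Q f(Q,P)$, for a bilinear function $f$ on a product of two polytopes. We also use Ville's inequality: a nonnegative supermartingale that starts at $B>0$ ever reaches $B/\lambda$ with probability at most $\lambda$.

\section{Fast Online Multivalid Coverage}

\subsection{An Outline of Our Approach}
\begin{enumerate}
\item We show that for every admissible label distribution there is a cell in which the learner can give the residual any sufficiently small mean, of either sign.
\item We record residuals in \emph{accounts}, so that each $V^{G,c}_t$ is a sum of account balances. In each round at most one account is steered toward zero. Using a surrogate loss and the minimax theorem, we bound all the balances.
\item Three choices of accounts give the three bounds of the main theorem.
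\item We compute the learner's strategy with a small linear program.
\end{enumerate}

\subsection{An Existential Derivation of the Algorithm and Coverage Bounds}

For $i\le j$, the \emph{wide} interval of cell $(i,j)$ is $(e_i^-,e_j^+)$. Its \emph{narrow} interval is $(e_i^+,e_j^-)$ if $i<j$, and the empty interval $(e_i^-,e_i^-)$ if $i=j$. Both belong to the cell. Let $\cI$ be the set of all wide and narrow intervals.

\begin{lemma}[Steering]\label{lem:steer}
For every admissible $P$ there is a cell with the following property. Whenever $|\mu|\le\sigma/(5n)$, some mixture $Q$ of its wide and narrow intervals has $\E_{I\sim Q,\,y\sim P}[v(I,y)]=\mu$.
\end{lemma}

\begin{proof}
Let $p_i=P(y<e_i^-)$ for $i\in[n]$, let $q_i=P(y<e_i^+)$ for $i<n$, and let $q_n=1$. Then $0=p_1\le q_1\le p_2\le\dots\le q_n$, and $q_i-p_i$ is the probability of the body of bucket $i$. Put $s=\sigma/(10n)$ and $J_i=[p_i+s,\,q_i-s]$, which may be empty. The sets $J_i$ are disjoint and appear in increasing order. Their union $J\subseteq[0,1]$ has length at least
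\[
\sum_i(q_i-p_i)-2ns\ \ge\ 1-\frac\sigma4-\frac\sigma5\ >\ 1-\frac\delta2.
\]
Hence each of the conditions $a\notin J$ and $a+1-\delta\notin J$ rules out less than half of the values $a\in[0,\delta]$. So there are $a$ and $i\le j$ with $a\in J_i$ and $a+1-\delta\in J_j$.

The wide interval of cell $(i,j)$ covers with probability
\[
q_j-p_i\ge(a+1-\delta+s)-(a-s)=1-\delta+2s.
\]
If $i<j$, the narrow interval covers with probability
\[
p_j-q_i\le(a+1-\delta-s)-(a+s)=1-\delta-2s.
\]
If $i=j$, it covers with probability $0\le1-\delta-2s$. Mixing the two gives every mean residual in $[-2s,2s]$.
\end{proof}

Next we set up the accounts.

\begin{definition}[Ledger]
An \emph{account} $\kappa$ has a fixed type, \emph{steered} or \emph{passive}, and a fixed \emph{rate} $\eta_\kappa\in(0,1]$, with $\eta_\kappa\le1/(10n)$ if it is steered. A \emph{ledger} is a rule that maps $(\pi_{t-1},x_t)$ to a finite set $\cK_t$ of accounts, which are \emph{charged} in round $t$. The accounts in $\cK_t$ must share a common rate $\eta_t$, and at most one of them may be steered. The \emph{balance} of $\kappa$ in cell $c$ is
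\[
Z_t^{\kappa,c}=\sum_{s\le t}\ind[\kappa\in\cK_s,\ I_s\in c]\;v(I_s,y_s).
\]
For passive $\kappa$ let $N_t^{\kappa,c}=\sum_{s\le t}\ind[\kappa\in\cK_s,\ I_s\in c]$. For steered $\kappa$ let $N_t^{\kappa,c}=0$.
\end{definition}

\begin{definition}[Surrogate Loss]
\[
L_t=\sum_{\kappa,c}\frac{\cosh(\eta_\kappa Z_t^{\kappa,c})-1}{(1+4\sigma\eta_\kappa^2)^{N_t^{\kappa,c}}}.
\]
Given $\pi_{t-1}$ and $x_t$, let $\Delta_t(I,y)$ be the value of $L_t-L_{t-1}$ when $I_t=I$ and $y_t=y$.
\end{definition}

Only finitely many terms are nonzero, $L_t\ge0$, and $L_0=0$. If $\cK_t$ is empty then $\Delta_t=0$, and we set $\eta_t=0$.

\begin{lemma}[Value of the Game]\label{lem:value}
For every $\pi_{t-1}$ and $x_t$ there is a distribution $Q$ on $\cI$ such that, for all admissible $P$,
\[
\E_{I\sim Q,\,y\sim P}[\Delta_t(I,y)]\le4\sigma\eta_t^2|\cK_t|.
\]
\end{lemma}

\begin{proof}
Every interval in $\cI$ covers a union of bodies and rims. So the expectation depends on $P$ only through the probabilities of these $2n-1$ sets, and the admissible probability vectors form a polytope. By the minimax theorem, it suffices to find a suitable $Q$ for each fixed admissible $P$.

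Write $\eta=\eta_t$, and let $c$ be the cell given by Lemma~\ref{lem:steer}. If $\cK_t$ contains a steered account $\kappa^*$, let $\mu=-2\sigma\eta\,\mathrm{sign}(Z_{t-1}^{\kappa^*,c})$. Otherwise let $\mu=0$. In both cases $|\mu|\le\sigma/(5n)$, so some $Q$ supported in $c$ has $\E[v]=\mu$. By \eqref{eq:square},
\begin{equation}\label{eq:moments}
|\E[v]|\le2\sigma\eta\qquad\text{and}\qquad\E[v^2]\le2\sigma.
\end{equation}
Only the terms $(\kappa,c)$ with $\kappa\in\cK_t$ change, and we show that each grows by at most $4\sigma\eta^2$ in expectation. Fix one, and put $z=\eta Z_{t-1}^{\kappa,c}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:cosh}
\E[\cosh(z+\eta v)]\le\cosh z+\eta\,\E[v]\sinh z+2\sigma\eta^2\cosh z.
\end{equation}
If $\kappa$ is steered, its term has denominator $1$, and its expected increase is at most
\[
2\sigma\eta^2(\cosh z-|\sinh z|)=2\sigma\eta^2e^{-|z|}\le2\sigma\eta^2.
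\]
If $\kappa$ is passive, then \eqref{eq:moments}, \eqref{eq:cosh} and $|\sinh z|\le\cosh z$ give
\[
\E[\cosh(z+\eta v)-1]\le(1+4\sigma\eta^2)(\cosh z-1)+4\sigma\eta^2.
\]
The denominator of this term is at least $1$ and is multiplied by $1+4\sigma\eta^2$ in this round. So its expected increase is at most $4\sigma\eta^2$.
\end{proof}

The lemma shows that the following algorithm is well defined. We use $5$ in place of $4$ to leave room for numerical error.

\begin{algorithm}[H]
\caption{A Steered Multivalid Predictor}\label{alg:main}
\For{$t=1,2,\dots$}{
Observe $x_t$, and obtain $\cK_t$ and $\eta_t$ from the ledger\;
Find a distribution $Q_t$ on $\cI$ with $\E_{I\sim Q_t,\,y\sim P}[\Delta_t(I,y)]\le5\sigma\eta_t^2|\cK_t|$ for all admissible $P$\;
Predict $I_t\sim Q_t$, observe $y_t$, and update the accounts\;
}
\end{algorithm}

\begin{lemma}\label{lem:balance}
Let $B>0$ be such that $\sum_{t\le T}5\sigma\eta_t^2|\cK_t|\le B$ on every transcript. Against any admissible adversary, with probability at least $1-\lambda$, Algorithm~\ref{alg:main} satisfies
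\[
|Z_t^{\kappa,c}|\le\frac{\ln(2+2B/\lambda)}{\eta_\kappa}+4\sigma\eta_\kappa N_t^{\kappa,c}
\qquad\text{for all }t\le T,\ \kappa\text{ and }c.
\]
\end{lemma}

\begin{proof}
Given $\pi_{t-1}$ and $x_t$, the interval and the label are independent and the label's law is admissible. So $L_t+B-\sum_{s\le t}5\sigma\eta_s^2|\cK_s|$ is a supermartingale. It starts at $B$ and is at least $L_t\ge0$ for $t\le T$. By Ville's inequality, with probability at least $1-\lambda$ we have $L_t\le B/\lambda$ for all $t\le T$. Each term of $L_t$ is then at most $B/\lambda$. Dropping indices,
\[
e^{\eta|Z|}\le2\cosh(\eta Z)\le2+\frac{2B}\lambda(1+4\sigma\eta^2)^N\le\Big(2+\frac{2B}\lambda\Big)e^{4\sigma\eta^2N}.
\]
Take logarithms and divide by $\eta$.
\end{proof}

We can now prove the main theorem. Let $\gamma_d=(2^{d-1}-1)/(2^d-1)$.

\begin{theorem}\label{thm:main}
Let $n,T\ge1$ and $\delta,\lambda\in(0,1)$. For each of the following bounds there is a ledger with which Algorithm~\ref{alg:main} satisfies it with probability at least $1-\lambda$, against every admissible adversary.
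\begin{enumerate}
\item[(a)] $\displaystyle\Err_T\le10\,nA\ln\Big(2+\frac{\sigma T}{10n^2\lambda}\Big)$.
\item[(b)] $\displaystyle\Err_T\le21\,dn\Lambda\max\Big\{1,\frac{\sigma dT}{n^2\Lambda}\Big\}^{\gamma_d}$, where $\displaystyle\Lambda=\ln\Big(2+\frac{\sigma dT}{10n^2\lambda}\Big)$.
\item[(c)] $\Err_T\le\max\{6\sqrt{\sigma T\Lambda'},\,3\Lambda'\}$, where $\Lambda'=\ln(2d/\lambda)$.
\end{enumerate}
In particular, the learner can be $(\alpha,n)$-multivalid with $\alpha T$ equal to the smallest of the three.
\end{theorem}

\begin{proof}
In a round with $\cG(x_t)=\emptyset$, none of the ledgers charges an account.

\medskip\noindent\emph{Part (a).} Create one steered account of rate $1/(10n)$ for each nonempty pattern, and charge only the account of $\cG(x_t)$. Lemma~\ref{lem:balance} applies with $B=\sigma T/(20n^2)$, and bounds every balance by $10n\ln(2+\sigma T/(10n^2\lambda))$. Each $V_t^{G,c}$ is a sum of at most $A$ balances.

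\medskip\noindent\emph{Part (b).} Let $q=2^{d-1}$ and $R=\max\{1,\sigma dT/(n^2\Lambda)\}^{1/(2q-1)}$. For $j\in[d]$ put
\[
H_j=R^{2^{j-1}},\qquad D_j=\frac{dT}{H_j},\qquad\eta^{(j)}=\frac{H_j}{10nR^q}\le\frac1{10n}.
\]
Each set $S$ of $j\in[d]$ groups has a steered account of rate $\eta^{(j)}$. Each pair $(G,j)$ with $j\in[d-1]$ has a passive account of rate $\eta^{(j)}$.

Let $\deg_t(G)=|\{s\le t:x_s\in G\}|$. In round $t$, list $\cG(x_t)$ as $G_1,\dots,G_m$ in nonincreasing order of $\deg_t$. Let $j$ be the least index in $[m-1]$ with $\deg_t(G_{j+1})\le D_j$, or $j=m$ if there is none. Charge the steered account $\{G_1,\dots,G_j\}$ and the passive accounts $(G_{j+1},j),\dots,(G_m,j)$. Each group containing $x_t$ appears in exactly one charged account, so
\begin{equation}\label{eq:decomp}
V_t^{G,c}=\sum_{S\ni G}Z_t^{S,c}+\sum_{j<d}Z_t^{(G,j),c}.
\end{equation}
Since $|\cK_t|\le d$, Lemma~\ref{lem:balance} applies with $B=\sigma dT/(20n^2)$, for which $\ln(2+2B/\lambda)=\Lambda$. Assume that its conclusion holds.

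The account $(G,j)$ is charged only in rounds with $x_t\in G$ and $\deg_t(G)\le D_j$, hence at most $D_j$ times. Using $H_j\ge R$ and $\sigma dT\le n^2\Lambda R^{2q-1}$,
\[
|Z_t^{(G,j),c}|\le\frac\Lambda{\eta^{(j)}}+4\sigma\eta^{(j)}D_j\le10n\Lambda R^{q-1}+\frac{4\sigma dT}{10nR^q}\le11n\Lambda R^{q-1}.
\]

Now we count the sets $S\ni G$ of size $j$ that are ever charged. When $S=\{G_1,\dots,G_j\}$ is charged, $\deg_t(G_{i+1})>D_i$ for all $i<j$. The $i$th element of $S\setminus\{G\}$ in this order is $G_i$ or $G_{i+1}$, so its final degree $\deg_T$ exceeds $D_i$. The final degrees sum to at most $dT$, so at most $H_i$ groups have final degree above $D_i$. There are therefore at most $H_1\cdots H_{j-1}=H_j/R$ such sets $S$. The absolute values of their balances in cell $c$ sum to at most
\[
\frac{H_j}R\cdot\frac\Lambda{\eta^{(j)}}=10n\Lambda R^{q-1}.
\]
Summing over $j$ in \eqref{eq:decomp} gives $|V_t^{G,c}|\le21dn\Lambda R^{q-1}$. This is the claim, because $(q-1)/(2q-1)=\gamma_d$.

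\medskip\noindent\emph{Part (c).} Create one passive account for each group, of rate $\eta=\min\{1,\frac12\sqrt{\Lambda'/(\sigma T)}\}$, and charge the groups in $\cG(x_t)$. Lemma~\ref{lem:balance} applies with $B=\frac54d\Lambda'$. Writing $u=2d/\lambda\ge2$ and using $\ln u\le u/e$, we get $2+2B/\lambda=2+\frac54u\ln u\le u^2$. Hence $\Err_T\le2\Lambda'/\eta+4\sigma\eta T$. If $\eta<1$, this equals $6\sqrt{\sigma T\Lambda'}$. If $\eta=1$, then $4\sigma T\le\Lambda'$ and it is at most $3\Lambda'$.
\end{proof}

\begin{remark}\label{rem:compare}
The ledger in (a) does not depend on $T$, $\lambda$ or $A$. For an individual group, the proof allows $A$ to be replaced by the number of patterns actually observed in that group. Also, since $\sigma\le\frac12$ and $\Err_T\le T$, part (c) implies $\Err_T\le3\sqrt{2T\ln(2d/\lambda)}$, which always improves on \eqref{eq:old}.
\end{remark}

The learner can enforce admissibility herself. Let $\hat y=i/n$ if $y$ lies in the rim of bucket $i$, and $\hat y=y$ otherwise. Then $|\hat y-y|\le1/(rn)$.

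\begin{corollary}\label{cor:round}
Run Algorithm~\ref{alg:main} on the labels $\hat y_t$. Against every adversary, Theorem~\ref{thm:main} holds for these labels. Against a $(\rho,rn)$-smooth adversary with any $\rho$, its bounds hold for the true labels with probability at least $1-2\lambda$, after adding $2\rho T+\ln(1/\lambda)$.
\end{corollary}

\begin{proof}
Rounded labels never lie in a rim, which gives the first claim. An interval in $\cI$ treats $y$ and $\hat y$ differently only if, for some $i<n$, the label $y$ is in the rim of bucket $i$ and $i/n$ is an endpoint of the interval. Each nonempty interval in $\cI$ has at most one such endpoint. So in each round this happens with conditional probability at most $\rho$. The number $X$ of such rounds therefore has $\E[e^X]\le(1+(e-1)\rho)^T\le e^{2\rho T}$. By Markov's inequality, $X\le2\rho T+\ln(1/\lambda)$ with probability at least $1-\lambda$. Rounding changes each $V_t^{G,c}$ by at most $X$.
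\end{proof}

\subsection{An Efficient Implementation via Linear Programming}

Evaluating our ledgers requires only listing $\cG(x_t)$ and, in part (b), sorting it by degree. It remains to compute $Q_t$.

\begin{theorem}
Fix a rational $\delta$. Given a nonempty $\cK_t$ and its rate $\eta_t$, the distribution $Q_t$ can be computed in time $|\cK_t|\cdot\mathrm{poly}(n,t,\log(|\cK_t|/\eta_t))$, independently of $r$.
\end{theorem}

\begin{proof}
The polytope of admissible probability vectors has $n^2$ vertices. Of these, $n$ put all their mass on one body, and $n(n-1)$ put mass $1-\sigma/4$ on one body and $\sigma/4$ on one rim. So the learner faces a matrix game with at most $n(n+1)$ rows and $n^2$ columns. Which bodies and rims an interval covers does not depend on $r$.

Each entry has absolute value at most $|\cK_t|e^t$ and requires $O(|\cK_t|)$ evaluations of terms of the surrogate loss. Compute rational approximations of the entries to within $\sigma\eta_t^2/2$, and solve the approximate game exactly by linear programming. The resulting strategy is within $\sigma\eta_t^2$ of optimal in the true game. By Lemma~\ref{lem:value}, it guarantees at most $4\sigma\eta_t^2|\cK_t|+\sigma\eta_t^2\le5\sigma\eta_t^2|\cK_t|$.
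\end{proof}

\section{Lower Bounds for Multivalid Coverage}

\subsection{An Outline of Our Approach}
Throughout this section $n\ge3$ and $\delta\le1/4$, and the learner may predict arbitrary intervals. The labels will be i.i.d.\ from a mixture of uniform distributions on bodies. Such a distribution is admissible and $(2/r,rn)$-smooth. We use two adversaries.
\begin{enumerate}
\item The first spreads both tails over many buckets, so that no cell can be steered by much in both directions. This forces error $\Omega(n\log T)$.
\item The second leaves only one usable cell, and chooses features adaptively. It waits for a run of labels that the learner cannot avoid covering, which moves the vector of group errors in a direction of its choice. A convexity argument shows that these moves can be made to accumulate.
\end{enumerate}
In both cases we stop at $\tau=\min\{T,\inf\{t:\Err_t>h\}\}$ for a target $h$, and show that $\E[\tau]\le T/2$. Markov's inequality then gives $\tau<T$, and hence $\Err_T>h$, with probability at least $1/2$.

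\subsection{The Dependence on the Number of Buckets}

\begin{lemma}\label{lem:buckets}
If $n\ge17$ and $T\ge n^8/\delta^2$, there is an adversary against which every learner has $\Err_T>n\ln T/96$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Always present the same point of some group $G$. Let $k=\lfloor(n-1)/2\rfloor\ge\max\{8,n/3\}$. Give mass $\delta/k$ to the body of each of the buckets $1,\dots,k$ and $k+2,\dots,2k+1$, and mass $1-2\delta$ to the body of bucket $k+1$.

We claim that each cell $c=(i,j)$ has a sign $\zeta_c\in\{\pm1\}$ with $\zeta_c\,\E_y[v(I,y)]\ge-\delta/k$ for all $I\in c$. If $i>k$ or $j\le k+1$, every $I\in c$ misses a whole tail of mass $\delta$, and $\zeta_c=-1$ works. Otherwise buckets $i$ and $j$ each have mass at most $\delta/k$, so $\E_y[v(I,y)]$ varies by at most $2\delta/k$ over $I\in c$. It cannot then be below $-\delta/k$ for one interval and above $\delta/k$ for another, which proves the claim.

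Let $\theta=8/k\le1$. Fix $I\in c$ and put $\nu=\zeta_c\E[v]\ge-\delta/k$. By \eqref{eq:square}, $\E[v^2]\ge3\delta/4-|\nu|$. Since $e^u\ge1+u+u^2/3$ for $|u|\le1$,
\[
\E[e^{\theta\zeta_cv}]-1\ge\theta\nu+\frac{\theta^2}3\Big(\frac{3\delta}4-|\nu|\Big)
\ge\theta\delta\Big(\frac\theta4-\frac1k-\frac\theta{3k}\Big)\ge\frac{5\delta}{k^2}.
\]
The second inequality holds because the expression before it increases with $\nu$.

Let $h=k\ln T/32$ and $\Psi_t=\sum_c\exp(\theta\zeta_cV_t^{G,c})$. In each round $t\le\tau$, the conditional expected increase of $\Psi$ is at least $5\delta e^{-\theta h}/k^2$. Also $\Psi_0\ge0$ and $\Psi_\tau\le n^2e^{\theta(h+1)}$. Therefore
\[
\E[\tau]\le\frac{n^2k^2e^{2\theta h+1}}{5\delta}\le\frac{e\,n^4\sqrt T}{20\,\delta}\le\frac T2.\qedhere
\]
\end{proof}

\subsection{The Dependence on the Groups}

\begin{definition}
Let $x^1,\dots,x^m$ be points of a group $G_0$ that together lie in finitely many groups $G_0,\dots,G_{N-1}$, and let $g^1,\dots,g^m\in\{0,1\}^N$ be their membership vectors. For $s\in(0,1]$, the points are \emph{$s$-separated} if there is a $w\in\mathbb R^N$ with $\|w\|_1\le1$ such that the numbers $\langle w,g^a\rangle$, $a\in[m]$, differ pairwise by at least $s$.
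\end{definition}

Fix $s$-separated points and a number $b>0$, and let $h=mb/4$. Say that a set $W\subseteq\mathbb R^N$ \emph{has room} at $V$ in direction $g$ if, for some real $\beta$, it contains both $V+\beta g$ and $V+(\beta+b)g$. Define
\[
W_0=[-h,h]^N,\qquad W_{p+1}=\{V\in W_p:\ W_p\text{ has room at }V\text{ in each of the directions }g^1,\dots,g^m\}.
\]

\begin{lemma}\label{lem:geometry}
For $M=\lceil8m/s\rceil$, we have $0\notin W_M$.
\end{lemma}

\begin{proof}
Suppose that $0\in W_M$. For $0\le p\le M$ and $z\in\mathbb R$ define
\[
\phi_p(z)=\sup_{V\in W_p}\big(\langle w,V\rangle-zV_0\big),
\]
where $V_0$ is the coordinate of $G_0$. Each $\phi_p$ is convex, $h$-Lipschitz and nonnegative. Let $z_a=\langle w,g^a\rangle$. Since $|z_a|\le1$, we have $\phi_0(z_a)\le2h$.

Fix $a$ and $p<M$, and take $V\in W_{p+1}$. Then $W_p$ contains points $V'=V+\beta g^a$ and $V''=V'+bg^a$. Because $g^a_0=1$, the linear form $U\mapsto\langle w,U\rangle-z_aU_0$ vanishes on $g^a$. So it takes the same value at $V$, $V'$ and $V''$, and $V''_0-V'_0=b$. Use $V''$ to bound $\phi_p(z_a-s/2)$ from below, and $V'$ to bound $\phi_p(z_a+s/2)$. Adding these bounds and taking the supremum over $V$ gives
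\[
\phi_p(z_a-s/2)+\phi_p(z_a+s/2)\ge2\phi_{p+1}(z_a)+bs/2,
\]
that is,
\begin{equation}\label{eq:kink}
\phi_p(z_a-s/2)-2\phi_p(z_a)+\phi_p(z_a+s/2)\ \ge\ \frac{bs}2-2\big(\phi_p(z_a)-\phi_{p+1}(z_a)\big).
\end{equation}
The left side is $s/2$ times the difference between the chord slopes of $\phi_p$ on $[z_a,z_a+s/2]$ and on $[z_a-s/2,z_a]$. As $a$ varies, these intervals have disjoint interiors. The chord slopes are nondecreasing from left to right and lie in $[-h,h]$. So the left sides of \eqref{eq:kink} sum over $a$ to at most $sh$. Summing also over $0\le p<M$ and telescoping,
\[
Msh\ge\frac{Mmbs}2-4mh.
\]
Hence $mb\le2h+8mh/(Ms)\le3h$, contradicting $h=mb/4$.
\end{proof}

\begin{lemma}\label{lem:groups}
Suppose there are $m$ points that are $s$-separated. Let $b\ge1$ be an integer multiple of $\delta$ with
\begin{equation}\label{eq:horizon}
\delta T\ge20\,mb\,\big(e^{6b}/s+n^2\big).
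\end{equation}
Then there is an adversary against which every learner has $\Err_T>mb/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Give mass $3\delta/2$ to each of the bodies of buckets $1$ and $n$, and mass $1-3\delta$ to the body of bucket $2$. Call a round \emph{main} if its interval is in cell $(1,n)$. Every interval in this cell covers bucket $2$. Every other interval misses all of bucket $1$ or all of bucket $n$, and so has mean residual at most $-\delta/2$.

Let the \emph{state} be the vector $V\in\mathbb R^N$ of the errors of $G_0,\dots,G_{N-1}$ in cell $(1,n)$. A main round with feature $x^a$ and residual $v$ adds $vg^a$ to the state. Other rounds leave it unchanged.

The adversary plays phases $p=M,M-1,\dots,1$, and begins phase $p$ with $V\notin W_p$. This holds initially by Lemma~\ref{lem:geometry}. If already $V\notin W_{p-1}$, the phase is empty. Otherwise there is an $a$ such that $W_{p-1}$ has no room at $V$ in direction $g^a$, and the adversary presents $x^a$ until the state leaves $W_{p-1}$. When phase $1$ ends, the state is outside $W_0$, so the error has exceeded $h$. We bound separately the numbers of main and other rounds up to time $\tau$.

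\emph{Main rounds.} Each label is independent of the past and of the current interval. We may therefore draw the labels from two independent i.i.d.\ sequences, one consumed in main rounds and one in the others. Cut the first sequence into consecutive blocks of length $b/\delta$. Call a block \emph{lucky} if all of its labels are in bucket $2$. Blocks are lucky independently, each with probability $(1-3\delta)^{b/\delta}\ge e^{-6b}$, where we used $\delta\le1/4$.

Some phase ends during every lucky block that is played to completion. Otherwise the whole block would lie within one phase $p$, with one direction $g^a$. The states before and after it would both be in $W_{p-1}$ and would differ by $bg^a$, contrary to the choice of $a$. So the last phase is over by the end of the $M$th lucky block. As $M\le9m/s$, the expected number of main rounds up to time $\tau$ is at most
\[
M\cdot\frac b\delta\cdot e^{6b}\le\frac{9mb\,e^{6b}}{s\delta}.
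\]

\emph{Other rounds.} Let $S_t=\sum_{c\ne(1,n)}V_t^{G_0,c}$. All presented points are in $G_0$, so $S_t$ plus $\delta/2$ times the number of non-main rounds so far is a supermartingale. Also $S_\tau\ge-(n^2h+1)$. By optional stopping, the expected number of non-main rounds up to time $\tau$ is at most $2(n^2h+1)/\delta\le n^2mb/\delta$.

Adding the two bounds and using \eqref{eq:horizon} gives $\E[\tau]\le T/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $\delta\le1/4$. There are an absolute constant $c_0>0$, and constants $c_d>0$ depending only on $d$, such that in each case below some adversary with i.i.d.\ admissible labels forces the stated error on every learner with probability at least $1/2$.
\begin{enumerate}
\item[(a)] For every finite $\cG$ and all sufficiently large $T$: $\Err_T\ge c_0(A+n)\ln T$.
\item[(b)] For every $d\ge2$, for some fixed $\cG$ with patterns of size at most $d$, and all sufficiently large $T$: $\Err_T\ge c_d(\delta T)^{\gamma_d}$.
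\item[(c)] For every $N\ge1$, for some $\cG$ with $N$ groups, and all $T\ge n^4/(c_0\delta)$: $\Err_T\ge c_0\min\{2^N,\sqrt{\delta T}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Take a group containing $A$ patterns, and one point for each pattern. The weights $w_l=2^{-l-1}$ show that these points are $2^{-|\cG|}$-separated. Let $b=\delta\lfloor\ln T/(12\delta)\rfloor$. Then $e^{6b}\le\sqrt T$, so for large $T$ condition \eqref{eq:horizon} holds and Lemma~\ref{lem:groups} forces error $Ab/4\ge A\ln T/50$. If $n\le16$ this is enough, since $A+n\le17A$. If $n\ge17$, use the better of this adversary and the one in Lemma~\ref{lem:buckets}.

In the remaining parts let $b=\delta\lceil1/\delta\rceil\in[1,5/4]$. Since $25e^{7.5}<5\cdot10^4$, condition \eqref{eq:horizon} follows from
\begin{equation}\label{eq:simple}
10^5\,m/s\le\delta T\qquad\text{and}\qquad50\,mn^2\le\delta T.
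\end{equation}

\emph{Part (b).} Let $\cX=\{0,1,2,\dots\}^{d-1}$. The groups are $G_0=\cX$ and $G_{j,a}=\{x:x_j=a\}$, so every pattern has size $d$. For an integer $R\ge2$, let $q=2^{d-1}$ and $H_j=R^{2^{j-1}}$, so that $H_{j+1}=H_j^2$. Consider the $m=R^{q-1}$ points with $x_j<H_j$ for all $j\in[d-1]$.

Give $G_0$ weight $0$, and give $G_{j,a}$ weight $a/(dH_j^2)$ for $a<H_j$. These weights sum to at most $1$. The point $x$ receives the value $\frac1d\sum_jx_j/H_{j+1}$, which is an integer multiple of $1/(dR^q)$. These values are distinct. Indeed, if two points first differ in coordinate $j$, that coordinate changes the sum by at least $1/H_{j+1}$, while the later coordinates change it by at most
\[
\sum_{j<l<d}\frac{H_l-1}{H_{l+1}}=\sum_{j<l<d}\Big(\frac1{H_l}-\frac1{H_{l+1}}\Big)<\frac1{H_{j+1}}.
\]
So the points are $s$-separated with $s=1/(dR^q)$. Take $R=\lfloor(\delta T/(10^5d))^{1/(2q-1)}\rfloor$. For large $T$, \eqref{eq:simple} holds, and Lemma~\ref{lem:groups} forces error at least $R^{q-1}/4\ge c_d(\delta T)^{\gamma_d}$.

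\emph{Part (c).} Let $\cX=\{0,1\}^{N-1}$, with $G_0=\cX$ and $G_l=\{x:x_l=1\}$. Taking $c_0\le10^{-6}$, we have $\sqrt{\delta T}\ge10^3n^2$. Let $m=2^k$ be the largest power of two that is at most $\min\{2^{N-1},10^{-3}\sqrt{\delta T}\}$. The weights $w_l=2^{-l}$ for $l\in[k]$, and $0$ otherwise, show that the $m$ points supported on the first $k$ coordinates are $(1/m)$-separated. Both inequalities in \eqref{eq:simple} hold, so Lemma~\ref{lem:groups} forces error at least $m/4$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns $\Err_T$, the quantity bounded in Theorem~\ref{thm:main}. If some feature vector lies in no group, the adversary can present it in every round after $\tau$, and the same lower bounds hold for the error at the final time $T$. Such a point can be added to each of our constructions.
\end{remark}

\section{Means, Moments, and One-Sided Intervals}\label{sec:means}

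In mean multicalibration the learner predicts $\bar\mu_t\in[0,1]$, the cells are the $n$ buckets, and the residual is $y_t-\bar\mu_t$. The error $\alpha$ is the largest absolute sum of residuals over a group and a cell, divided by $T$. In mean-conditioned moment multicalibration she also predicts a $k$th central moment $\bar m_t\in[0,1]$, for an even $k$, using $n'$ buckets. There are then $nn'$ cells, $\alpha$ is defined in the same way, and a second parameter $\beta$ measures the error of the moments \cite[Section 2]{GJNPR}.

We first show that two free endpoints are essential for a fast rate. For means, a closely related bound appears in \cite{GR}.

\begin{theorem}
Fix $n\ge2$, $n'\ge1$ and $\delta\in(0,1)$. Every learner can be forced to have $\E[\alpha]=\Omega(1/\sqrt T)$ in mean multicalibration, in mean-conditioned moment multicalibration, and in interval multivalidity when it is restricted to intervals $(0,u_t)$.
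\end{theorem}

\begin{proof}
Always present the same point of some group. Let $\theta=\lfloor n/2\rfloor/n$, which is a bucket boundary. Let $\zeta_t=\pm1$ and $\xi_t$ be as follows.

For means and moments, draw $y_t\sim\mathrm{Bernoulli}(\theta)$, put $\xi_t=y_t-\theta$, and let $\zeta_t=1$ exactly when $\bar\mu_t<\theta$. For one-sided intervals, give mass $1-\delta$ to the body of bucket $1$ and mass $\delta$ to bucket $n$, put $\xi_t=\ind[y_t<\theta]-(1-\delta)$, and let $\zeta_t=1$ exactly when $u_t\ge\theta$.

In each case $\zeta_t$ depends only on the cell of the prediction, and $\zeta_t$ times the residual is at least $\zeta_t\xi_t$. So $nn'\alpha T\ge\max\{X,0\}$, where $X=\sum_t\zeta_t\xi_t$. The summands are martingale differences, bounded by $1$, with a constant conditional variance $\nu>0$. Thus $\E[X]=0$ and $\E[X^2]=\nu T$. Azuma's inequality $\Pr[|X|>z]\le2e^{-z^2/(2T)}$ gives $\E[X^4]\le16T^2$. By H\"older's inequality,
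\[
\E[\max\{X,0\}]=\frac{\E|X|}2\ge\frac{\E[X^2]^{3/2}}{2\,\E[X^4]^{1/2}}\ge\frac{\nu^{3/2}\sqrt T}8.\qedhere
\]
\end{proof}

The logarithmic factors can still be improved. The bounds proved in \cite{GJNPR} involve $\ln(|\cG|n)$ for means and $\ln(|\cG|nn')$ for moments, or $\ln(dT)$ under bounded membership.

\begin{theorem}
For mean and for mean-conditioned moment multicalibration, there are learners that achieve $\alpha=3\sqrt{2\ln(4d/\lambda)/T}$, and in the second case $\beta=(k+1)\alpha+k/(2n)$, with probability at least $1-\lambda$ against every adversary.
\end{theorem}

\begin{proof}
Consider the two residuals $y-\bar\mu$ and $(y-\hat\mu)^k-\bar m$, where $\hat\mu$ is the midpoint of the bucket of $\bar\mu$. Both lie in $[-1,1]$. By \cite[Observation 4.1]{GJNPR}, if their sums over every group and cell are at most $\alpha T$ in absolute value, then the moment guarantee holds with the stated $\beta$. For means only the first residual is needed.

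Give each group one passive account for each residual, so that at most $2d$ accounts are charged per round. Set $\sigma=\frac12$, and choose $\eta$ as in Theorem~\ref{thm:main}(c) with $2d$ in place of $d$. Let the learner predict on a finite grid of spacing at most $\eta$. Given the label distribution, she can choose $\bar\mu$ and then $\bar m$ so that both residuals have mean at most $\eta$ in absolute value. Both residuals then satisfy \eqref{eq:moments}, which is all that the proof of Lemma~\ref{lem:value} uses for passive accounts.

The minimax theorem still applies, because the learner has finitely many pure strategies and the payoff is continuous in $y\in[0,1]$. So the conclusion of Lemma~\ref{lem:value} holds against all label distributions. The calculations in Lemma~\ref{lem:balance}, Theorem~\ref{thm:main}(c) and Remark~\ref{rem:compare} now bound every balance by $3\sqrt{2T\ln(4d/\lambda)}$.
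\end{proof}

\begin{thebibliography}{99}

\bibitem{carpool} M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~Schulman, and O.~Waarts. Fairness in scheduling. \emph{Journal of Algorithms}, 29, 1998.

\bibitem{AJT} A.~Angelopoulos, M.~Jordan, and R.~Tibshirani. Gradient equilibrium in online learning: Theory and applications. Preprint, 2025.

\bibitem{Barany} I.~B\'ar\'any. On a class of balancing games. \emph{Journal of Combinatorial Theory, Series A}, 26, 1979.

\bibitem{MVP} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.

\bibitem{BPTS} B.~Bharti, A.~Pal, J.~Teneggi, and J.~Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.

\bibitem{CLNR} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

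\bibitem{FL} D.~Fudenberg and D.~Levine. An easier way to calibrate. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem{GC} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem{GR} C.~Gupta and A.~Ramdas. Faster online calibration without randomization: Interval forecasts and the power of two choices. In \emph{COLT}, 2022.

\bibitem{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022. Numbering refers to the arXiv version of January 2021.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.

\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

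\bibitem{LNPR} D.~Lee, G.~Noarov, M.~Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In \emph{NeurIPS}, 2022.

\bibitem{MP} S.~Mannor and V.~Perchet. Approachability, fast and slow. In \emph{COLT}, 2013.

\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

\bibitem{RKR} R.~Ramalingam, S.~Kiyani, and A.~Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.

\bibitem{Spencer} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23, 1977.

\end{thebibliography}

\end{document}
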